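# Population size and genealogies in Feynman–Kac and genetic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the genealogy of a genetic algorithm with multinomial selection changes when one particle is added. For arbitrary mutations and bounded positive fitness functions, the ancestral lines of half of the population cannot distinguish the sizes $N$ and $N+1$ during $o(N)$ generations, and this order is optimal. For uniformly bounded fitness ratios and dominated mutations, a fixed number of terminal lines cannot distinguish them during $o(N^2)$ generations. In the worst case this is optimal up to a logarithm. On unrestricted horizons there is no monotonicity in $N$. The long time relative entropy of an ancestral line with respect to its Feynman–Kac limit can be any sequence bounded below by a positive multiple of $N^{-2}$, in a single time-inhomogeneous model with two types. For a fixed fitness function and rare bit-flip mutations, finitely many equilibrium growth rates can be prescribed freely below the infinite-population rate.

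## 1. Introduction

Del Moral and Miclo [6] identified the genealogy of a genetic algorithm with a path-valued particle system. They also bounded the distance between the law of a block of particles and its Feynman–Kac limit. These bounds decrease with the population size $N$, but they do not say that the distance itself does. Are $N+1$ particles at least as good as $N$? More generally, what ties together the genealogies that one model produces at different population sizes?

The answer depends on the time horizon. For a number of generations that we determine, an additional particle has almost no effect, even when both systems are far from their limit. Afterwards it can turn an exact sampler into an almost singular one, and the quality of the approximation can be an essentially arbitrary function of $N$.

Section 1.1 describes the models, Section 1.2 states the results, and Section 1.3 discusses earlier work and open problems.

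All state spaces are standard Borel. We write $\mathrm{Ent}(\mu|\nu)$ for the relative entropy, and
$$\|\mu-\nu\|_{\rm tv}=\sup_{\|f\|\le1}|\mu(f)-\nu(f)|\in[0,2].$$
We use the chain rule for the entropy, its contraction under measurable maps, and the inequalities
$$\tfrac12\|\mu-\nu\|_{\rm tv}^2\le \mathrm{Ent}(\mu|\nu)\le\log\Big(1+\Big\|\frac{d\mu}{d\nu}-1\Big\|_{2,\nu}^2\Big).\tag{1}$$

### 1.1. Feynman–Kac measures and ancestral lines

Let $(X_n)_{n\ge0}$ be a Markov chain on type spaces $E_n$, with initial law $\eta_0$ and transitions $K_n$. Let $g_n$ be bounded and strictly positive fitness functions on $E_n$. The Feynman–Kac measures on $E_0\times\dots\times E_n$ are
$$\gamma_n(f)=\mathbb E\Big(f(X_0,\dots,X_n)\prod_{p<n}g_p(X_p)\Big),\qquad \mathbb Q_n=\gamma_n/\gamma_n(1).$$

The genetic model of size $N$ starts from independent types $x_0^1,\dots,x_0^N$ with law $\eta_0$. Given the history $\mathcal F_p$ up to generation $p$, the $N$ individuals of generation $p+1$ are independent. Individual $i$ chooses the parent $A^i_{p+1}=j$ with probability
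$$w_p^j=\frac{g_p(x_p^j)}{\sum_{k=1}^N g_p(x_p^k)},$$
and then receives a type $x^i_{p+1}$ with law $K_{p+1}(x_p^j,\cdot)$. We take $\mathcal F_{-1}$ to be trivial.

The ancestral line $\xi_n^i\in E_0\times\dots\times E_n$ lists the types of the ancestors of individual $i$ of generation $n$, ending with its own type. These lines are the path-valued particles of [6]. For $1\le q\le N$ we set
$$\mathbb P_n^{(N,q)}=\mathrm{Law}(\xi_n^1,\dots,\xi_n^q),\qquad \mathbb P_{[0,n]}^{(N,q)}=\mathrm{Law}\big(\xi_p^i:\ i\le q,\ p\le n\big).$$

Some statements use the following conditions, in which $a,d\ge1$.

$(\mathcal G)_a$ For all $n$ and all $x,y\in E_n$, we have $g_n(x)\le a\,g_n(y)$.

$(\mathcal D)_d$ For each $n\ge1$ there is a measure $\nu_n$ of total mass at most $d$ such that $K_n(x,\cdot)\le\nu_n$ for all $x$.

Condition $(\mathcal D)_d$ is a time-uniform version of the integrability requirement in condition $(\mathcal K)_1$ of [6]. It involves no lower bound on $K_n$ and does not imply mixing. It holds for all mutations on sets with at most $d$ points, including the identity.

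### 1.2. Statement of the main results

Our first estimate needs neither condition.

**Theorem 1.1.** *For every model, every $N\ge2$, $1\le q\le N$ and $n\ge0$,*
$$\mathrm{Ent}\Big(\mathbb P^{(N,q)}_{[0,n]}\,\Big|\,\mathbb P^{(N+1,q)}_{[0,n]}\Big)\le\frac{8n}{N+1-q}.\tag{2}$$
*Suppose that $(\mathcal G)_a$ holds and that $\eta_0$ and the measures $K_p(x,\cdot)$ have no atoms. Then, for $q=\lfloor N/2\rfloor$ and $n\ge1$,*
$$\Big\|\mathbb P^{(N,q)}_{[0,n]}-\mathbb P^{(N+1,q)}_{[0,n]}\Big\|_{\rm tv}\ge2-\frac{c\,aN}{n},\tag{3}$$
*where $c$ is a universal constant.*

In every model covered by (3), the distance therefore tends to $0$ when $n/N\to0$ and to $2$ when $n/N\to\infty$. A few terminal lines take much longer to react.

**Theorem 1.2.** (i) *Under $(\mathcal G)_a$ and $(\mathcal D)_d$, for all $1\le q\le N$ and $n\ge0$,*
$$\mathrm{Ent}\Big(\mathbb P^{(N,q)}_{n}\,\Big|\,\mathbb P^{(N+1,q)}_{n}\Big)\le c(a)\,\frac{(d+q^2)\,n}{N^2},\tag{4}$$
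*where $c(a)$ depends only on $a$.*

(ii) *For every sufficiently large $N$ there is a model on $\{0,1\}$, satisfying $(\mathcal G)_4$ and $(\mathcal D)_2$ and periodic in time with period $\ell=2\lceil4\log_2N\rceil$, such that for every multiple $n$ of $\ell$,*
$$\mathbb P_n^{(N,1)}=\mathbb Q_n,\qquad \big\|\mathbb P_n^{(N+1,1)}-\mathbb Q_n\big\|_{\rm tv}\ge2-4\exp\Big(-\frac{n}{200\,\ell N^2}\Big).\tag{5}$$

Write $\Delta_n(N)=\|\mathbb P_n^{(N,1)}-\mathbb Q_n\|_{\rm tv}$ for the sampling error of one line. By (1) and (2), every model satisfies
$$|\Delta_n(N+1)-\Delta_n(N)|\le4\sqrt{n/N},\qquad N\ge2.$$
Under $(\mathcal G)_a$ and $(\mathcal D)_d$ the bound improves to $c'(a)\sqrt{dn}/N$. Yet (5) shows that the error can jump from $0$ to almost $2$ once $n\gg N^2\log N$.

When the horizon is unrestricted, the errors at all population sizes can be prescribed at once.

**Theorem 1.3.** *Let $a>1$, and let $(e_N)_{N\ge1}$ be a sequence in $(0,\infty]$ with $\inf_NN^2e_N>0$. There is a time-inhomogeneous model on $\{0,1\}$, satisfying $(\mathcal G)_a$, such that for every $N\ge1$,*
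$$\sup_{n\ge0}\mathrm{Ent}\big(\mathbb P_n^{(N,1)}|\mathbb Q_n\big)=\lim_{n\to\infty}\mathrm{Ent}\big(\mathbb P_n^{(N,1)}|\mathbb Q_n\big)=e_N.$$
*Moreover, $\Delta_n(N)\to2$ as $n\to\infty$ whenever $e_N=\infty$.*

For instance, there is a model with two types and arbitrarily weak selection whose ancestral line is within $10^{-6}$ of $\mathbb Q_n$ at all times if $N$ is prime, and becomes singular otherwise.

The last result shows that the lack of monotonicity does not require a changing environment or specially designed mutations. Let $E_n=\{0,1\}^r$, let $K_n=K$ flip each bit independently with probability $\varepsilon\in(0,1/2)$, and let $g_n=g$. This model satisfies the strongest assumptions of [6], namely the uniform bounds (10) of that paper. Set
$$\gamma_n^N(1)=\prod_{p<n}\frac1N\sum_{i=1}^Ng(x_p^i),\qquad \Lambda_N=\lim_{n\to\infty}\frac{\log\gamma^N_n(1)}n,\qquad \Lambda_\infty=\lim_{n\to\infty}\frac{\log\gamma_n(1)}n.$$
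The first limit holds almost surely and in mean, by the ergodic theorem. It is the equilibrium mean of the logarithm of the average fitness. Since $\mathbb E\gamma_n^N(1)=\gamma_n(1)$ (see [5]), Jensen's inequality gives $\Lambda_N\le\Lambda_\infty$. Up to boundary cases, this is the only relation among finitely many of these numbers with $N\ge2$.

**Theorem 1.4.** *Let $a>1$ and $M\ge2$, and suppose that $0<\lambda_N<\lambda_\infty<\log a$ for $2\le N\le M$. There exist $r\ge1$, $\varepsilon\in(0,1/2)$ and a function $g:\{0,1\}^r\to[1,a]$, depending only on the number of ones, such that*
$$\Lambda_N=\lambda_N\qquad\text{for } N=2,\dots,M\text{ and }N=\infty.$$

### 1.3. Notes and contents

The estimates of [6] have been sharpened in several directions. There are sharp bounds and expansions in $1/N$ at a fixed horizon [4, 7], and time-uniform bounds for large blocks [14]. The law of one ancestral line is studied in [3, 10, 11], and its error is known to be $O(n/N)$ under stability assumptions. All these results compare a particle system with its limit. Through the triangle inequality, they show that two population sizes give close laws only when both are accurate. Estimates (2) and (4) require neither accuracy nor stability.

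The labelled constructions of Donnelly and Kurtz [8] nest finite samples inside one population. Here we compare populations that normalize their fitness values separately. Our proofs hide the extra individual at a random label. The related idea of shuffling artificial points into an independent sample appears in sample amplification [1], and the second moment computation of Section 2.2 is the usual one for mixtures [12].

For a single selection step, $\mathbb E\log\gamma_1^N(1)$ increases with $N$ [2]. The corresponding quantity for many steps is used as a variational objective [15]. By Theorem 1.4, its values at $N=2,\dots,M$ can come in any order.

Particular advantages of small populations are known in genetics [13]. For elitist evolutionary algorithms, Storch [18] showed that a unit change in population size can alter the optimization time drastically. We know of no earlier result that prescribes the whole dependence on $N$ in a Feynman–Kac model.

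Theorem 1.4 uses the rare mutation limit of [9]. For the Moran model with symmetric mutations, that limit has an equilibrium proportional to $g^{N-1}$, so that the mean log fitness increases with $N$ [17]. The Wright–Fisher substitution chain is not exactly reversible (see [16]), and we use this defect to send populations of different sizes to different parts of the hypercube.

Two questions remain open. We do not know whether the logarithmic gap in Theorem 1.2 can be closed, or whether (4) has an analogue under $(\mathcal G)_a$ alone.

Section 2 proves Theorem 1.1 and Theorem 1.2(i). Section 3 contains the constructions and does not depend on Section 2.

## 2. Entropy estimates

### 2.1. General models

We compare two ways of producing a history of size $N+1$ with one marked childless individual in each generation. One marks individuals in the true system of size $N+1$. The other inserts individuals into the system of size $N$. The comparison rests on the following distribution-free bounds.

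**Lemma 2.1.** *Let $N\ge2$, and let $G,G_1,\dots,G_N$ be independent, identically distributed and strictly positive. Put*
$$S=\sum_{i=1}^NG_i,\qquad R_i=1-\frac{G_i}S,\qquad f(s)=\mathbb E\Big[\Big(\frac s{s+G}\Big)^{N+1}\Big].$$
*Then*
$$\mathbb E\frac1{f(S)}\le\Big(\frac N{N-1}\Big)^{N+1}\le8,\qquad \mathbb E\frac{R_i^N}{f(S)}\le\frac N{N-1}.$$

**Proof.** The function $f$ is increasing, and $\mathbb E(R_i^{N+1}\mid S-G_i)=f(S-G_i)$. Hence
$$\mathbb E\frac{R_i^{N+1}}{f(S)}\le\mathbb E\frac{R_i^{N+1}}{f(S-G_i)}=1.\tag{6}$$
The average of the $R_i$ is $1-1/N$. By convexity, the average of the $R_i^{N+1}$ is at least $(1-1/N)^{N+1}$. Averaging (6) over $i$ gives the first bound. The second follows from (6) and Hölder's inequality:
$$\mathbb E\frac{R_i^N}{f(S)}\le\Big(\mathbb E\frac{R_i^{N+1}}{f(S)}\Big)^{\frac N{N+1}}\Big(\mathbb E\frac1{f(S)}\Big)^{\frac1{N+1}}.\qquad\square$$

**Proof of (2).** Put $m=N+1-q$. A *history* records all types and parent labels up to time $n$. A *marked history* is a history of size $N+1$ together with labels $j_0,\dots,j_n\in\{q+1,\dots,N+1\}$, such that individual $j_p$ of generation $p$ has no child. All individuals of generation $n$ count as childless.

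Remove the marked individuals and relabel the others in their original order. This leaves a history $\omega$ of size $N$. Marked histories are thus parametrized bijectively by $\omega$, the labels $j_p$, and the parents $b_p$ and types $y_p$ of the marked individuals. Each $b_p$ is an individual of $\omega$, and there is no $b_0$. Since a marked individual is nobody's ancestor, the removal does not change the family of lines
$$\Xi=(\xi_p^i:\ i\le q,\ p\le n).$$

Let $\mathbf P^N$ be the law of the history of size $N$. Define the following functions of $\omega$:
$$S_p=\sum_{i=1}^Ng_p(x_p^i),\qquad \Phi_0=\eta_0,\qquad \Phi_p(b,dy)=\frac{g_{p-1}(x^b_{p-1})}{S_{p-1}}K_p(x^b_{p-1},dy),$$
$$\varphi_p(y)=\Big(\frac{S_p}{S_p+g_p(y)}\Big)^{N+1}\quad(p<n),\qquad\varphi_n=1.$$

First run the model of size $N+1$. Let $D_p$ be the number of childless individuals of generation $p$ with label greater than $q$, so that $D_n=m$. If all the $D_p$ are positive, choose the marks independently and uniformly among these individuals. Otherwise leave the history unmarked. Call the resulting probability measure $\nu$.

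In a marked history, each of the $N+1$ individuals of generation $p+1$ has chosen an unmarked parent, with denominator $S_p+g_p(y_p)$ in place of $S_p$. The restriction of $\nu$ to marked histories is therefore
$$\mathbf P^N(d\omega)\prod_{p=0}^n\frac{\varphi_p(y_p)\,\Phi_p(b_p,dy_p)}{D_p}.$$

Next define a measure on marked histories by
$$\mu=\mathbf P^N(d\omega)\prod_{p=0}^n\frac{\varphi_p(y_p)\,\Phi_p(b_p,dy_p)}{m\,\Phi_p(\varphi_p)}.$$
There are $m$ choices for each $j_p$, so $\mu$ is a probability measure under which $\omega$ has law $\mathbf P^N$. Thus $\Xi$ has law $\mathbb P^{(N,q)}_{[0,n]}$ under $\mu$ and law $\mathbb P^{(N+1,q)}_{[0,n]}$ under $\nu$. The left side of (2) is at most
$$\mathrm{Ent}(\mu|\nu)=\sum_{p<n}\mathbb E_\mu\log\frac{D_p}{m\,\Phi_p(\varphi_p)}\le\sum_{p<n}\Big(\mathbb E_\mu\frac{D_p}{m\,\Phi_p(\varphi_p)}-1\Big).\tag{7}$$

We have $D_p\le1+D_p'$, where $D_p'$ counts the individuals of generation $p$ of $\omega$ that have label greater than $q$ and no child in $\omega$. Under $\mathbf P^N$ and given $\mathcal F_{p-1}$, the variables $G_i=g_p(x_p^i)$ are independent and identically distributed. In the notation of Lemma 2.1,
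$$\Phi_p(\varphi_p)=f(S),\qquad \mathbb E(D_p'\mid\mathcal F_p)=\sum_{i=q+1}^NR_i^N.$$
The lemma gives
$$\mathbb E_\mu\frac{D_p}{\Phi_p(\varphi_p)}\le8+(N-q)\frac N{N-1}\le8+m.$$
Each term of (7) is therefore at most $8/m$. $\square$

**Proof of (3).** Consider the model of size $M\in\{N,N+1\}$, and let
$$C_p=\#\{i\le q:\ A^i_{p+1}\le q\},\qquad 0\le p<n.$$
The types within a generation are almost surely distinct. So $C_p$ is a function of $\Xi$, and this function is the same for both values of $M$.

Given $\mathcal F_p$, the variable $C_p$ is binomial with parameters $q$ and $W=\sum_{j\le q}w_p^j$. Given $\mathcal F_{p-1}$, the weights are exchangeable, sum to one and are at most $a/M$. They therefore have mean $1/M$, variance at most $a/M^2$ and nonpositive covariances. It follows that
$$\mathbb E(C_p\mid\mathcal F_{p-1})=\frac{q^2}M,\qquad \mathrm{Var}(C_p)\le q+\frac{aq^3}{M^2}\le aN.$$
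Since $C_p$ is $\mathcal F_{p+1}$-measurable, $C_p$ and $C_{p'}$ are uncorrelated when $|p-p'|\ge2$. Hence $\sum_{p<n}C_p$ has variance at most $3aNn$.

The means of this sum for the two sizes differ by $nq^2/(N(N+1))\ge n/12$. By Chebyshev's inequality, the test that compares the sum with the midpoint of the two means errs with probability at most $1728\,aN/n$ under either law. This proves (3). $\square$

### 2.2. Dominated mutations

We now prove Theorem 1.2(i). Put $M=N+1$, and consider the following *sterilized system* of size $M$. At each selection, a label is drawn uniformly and independently of the past, and the corresponding individual is not allowed to be a parent.

Deleting an independent uniform label from $M$ conditionally independent and identically distributed lines leaves $N$ such lines. So the fertile individuals form the model of size $N$, and the first $q$ lines at time $n$ have law $\mathbb P_n^{(N,q)}$. It suffices to compare the sterilized system with the ordinary system of size $M$.

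Fix one transition and the types $x=(x^1,\dots,x^M)$ of the parents, and drop the time index. Put
$$\phi=\sum_jw^jK(x^j,\cdot),\qquad \beta_j=w^j\frac{dK(x^j,\cdot)}{d\phi},\qquad v_j=\frac{w^j}{1-w^j},\qquad\alpha_j=(1+v_j)^M.$$
We choose versions such that $\beta_j\ge0$ and $\sum_j\beta_j=1$ everywhere. Condition $(\mathcal G)_a$ gives
$$w^j\le a/M,\qquad v_j\le a/N,\qquad\alpha_j\le e^{2a}.$$

In the ordinary transition the new types $y^1,\dots,y^M$ are independent with law $\phi$. Given these types, the parents $A^i$ are independent, and $A^i=j$ with probability $\beta_j(y^i)$. With respect to this transition, the sterilized one has density
$$\frac1M\sum_j\alpha_j\prod_i1_{\{A^i\ne j\}}.$$
The density of the types alone is therefore
$$L=\frac1M\sum_j\alpha_j\prod_i\big(1-\beta_j(y^i)\big).$$
For a set $I$ of labels, the density of the types together with $(A^i)_{i\in I}$ is
$$L_I=\frac1M\sum_j\alpha_j\prod_{i\in I}1_{\{A^i\ne j\}}\prod_{i\notin I}\big(1-\beta_j(y^i)\big).$$

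**Lemma 2.2.** *Uniformly in $x$, we have*
$$\chi:=\phi^{\otimes M}\big((L-1)^2\big)\le c_1(a)\frac d{N^2}.$$
*If $|I|\le q$, then $|L_I-L|\le u$, where $u=e^{2a}q/M$.*

**Proof.** Let $C$ be the covariance matrix of $(\beta_j)$ under $\phi$. Since $\sum_j\beta_j=1$, we have $C\mathbf 1=0$. Since $\phi(\beta_j)=w^j$, Jensen's inequality gives, for every vector $z$,
$$z^TCz\le\phi\Big(\Big(\sum_jz_j\beta_j\Big)^2\Big)\le\sum_jw^jz_j^2.$$
So the operator norm of $C$ is at most $a/M$. By $(\mathcal D)_d$,
$$\mathrm{tr}\,C\le\sum_j\phi(\beta_j^2)=\sum_jw^j\int\beta_j(y)K(x^j,dy)\le\frac aM\int\sum_j\beta_j\,d\nu\le\frac{ad}M.$$
As $C$ is positive semidefinite, $\sum_{j,k}C_{jk}^2\le a^2d/M^2$.

Set $\Gamma_{jk}=(1+v_j)(1+v_k)C_{jk}$ and $B=a(1+a)^2$. Then
$$1+\Gamma_{jk}=\frac{\phi\big((1-\beta_j)(1-\beta_k)\big)}{(1-w^j)(1-w^k)}\ge0,$$
and
$$M|\Gamma_{jk}|\le B,\qquad \sum_{j,k}\Gamma_{jk}=v^TCv\le\frac{a^3}{N^2},\qquad\sum_{j,k}\Gamma_{jk}^2\le\frac{B^2d}{M^2}.$$
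Expanding $L^2$ and using $e^t-1\le t+e^Bt^2$ for $|t|\le B$, we obtain
$$\chi=\frac1{M^2}\sum_{j,k}\big((1+\Gamma_{jk})^M-1\big)\le\frac{a^3}{MN^2}+\frac{e^BB^2d}{M^2}.$$

For the second assertion, let $L'=M^{-1}\sum_j\alpha_j\prod_{i\notin I}(1-\beta_j(y^i))$. At most $q$ terms of this sum are missing from $L_I$, so $0\le L'-L_I\le u$. We also have $0\le L'-L\le u$, because
$$\sum_j\Big(1-\prod_{i\in I}\big(1-\beta_j(y^i)\big)\Big)\le\sum_{i\in I}\sum_j\beta_j(y^i)\le q.\qquad\square$$

**Proof of Theorem 1.2(i).** We reveal the $q$ lines in two stages and apply the chain rule.

First reveal the types of all individuals in generations $0,\dots,n$. In both systems the type vectors form a Markov chain, and the initial laws agree. By (1) and Lemma 2.2, this stage contributes at most $n\,c_1(a)d/N^2$.

Then reveal the parents of the first $q$ individuals of generation $n$, the parents of these parents, and so on. In both systems, given all the types, the parent vectors of different generations are independent. The law of each depends only on the two adjacent type vectors.

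At a given transition we thus reveal $(A^i)_{i\in I}$ for a set $I$ that is already known and has at most $q$ elements. The conditional density is $L_I/L$. By (1) and Lemma 2.2, the conditional entropy is at most $\log(1+u^2/L^2)$, whatever $I$ is. Given $x$, the mean of this bound in the sterilized system is
$$\phi^{\otimes M}\big(L\log(1+u^2/L^2)\big).$$
On $\{L\ge1/2\}$ the integrand is at most $2u^2$. On $\{L<1/2\}$ it is at most $u$, since $\log(1+t^2)\le t$ for $t\ge0$. The latter event has probability at most $4\chi$.

Each transition therefore contributes at most $2u^2+4e^{2a}c_1(a)d/N^2$ to the second stage. The $q$ lines are functions of the revealed variables, and (4) follows. $\square$

## 3. Models with a prescribed dependence on the population size

### 3.1. Two-type cycles

The models of Theorems 1.2(ii) and 1.3 have type space $\{0,1\}$ and are concatenations of *cycles*. A cycle with parameters $(\theta;s_0,\dots,s_{\ell-1})$ occupies $\ell$ consecutive generations, numbered $0,\dots,\ell-1$.

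- In generation $0$ of the cycle, each individual receives type $1$ with probability $\theta$, regardless of its parent.
- In the other generations, types are inherited without change.
- The fitness of type $x$ in generation $t$ of the cycle is $e^{s_tx}$.

Let $\sigma_s(x)=xe^s/(1-x+xe^s)$, so that $\sigma_s\circ\sigma_{s'}=\sigma_{s+s'}$. In a population of size $N$, the frequency $Z_t$ of type $1$ evolves by
$$Y_0=\theta,\qquad NZ_t\sim\mathrm{Bin}(N,Y_t),\qquad Y_{t+1}=\sigma_{s_t}(Z_t).$$
We associate with the cycle the numbers
$$p_N=\mathbb E\,Y_\ell,\qquad p_\infty=\sigma_{s_0+\dots+s_{\ell-1}}(\theta).$$
At time $n$, the current cycle is *truncated* to the selections made strictly before $n$. If there are none, then $p_N=p_\infty=\theta$.

**Lemma 3.1.** *Under $\mathbb P_n^{(N,1)}$ the path is constant on each cycle. Its values on the successive cycles are independent Bernoulli variables, whose parameters are the corresponding numbers $p_N$. The same holds under $\mathbb Q_n$ with the numbers $p_\infty$.*

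**Proof.** The statement for $\mathbb Q_n$ is immediate from its definition.

Let $0<T\le n$ be the first generation of a cycle. The types from generation $T$ onward, together with the parent labels from generation $T+1$ onward, are independent of the $N$ paths inherited at time $T$. These inherited paths are identically distributed. The later variables determine both the part of $\xi_n^1$ from time $T$ onward and the label of its ancestor at time $T$.

Hence the part of $\xi_n^1$ before $T$ is independent of the remaining part, and has the law of the path inherited by individual $1$ at time $T$. The last value of that path is the type of a selected parent, which is Bernoulli with parameter $\mathbb EY_\ell$. In generation $t$ of the current cycle, the type of individual $1$ is Bernoulli with parameter $\mathbb EY_t$. Applying this at each $T$ proves the lemma. $\square$

### 3.2. An exact sampler spoiled by one particle

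**Proof of Theorem 1.2(ii).** Let $T=\lceil4\log_2N\rceil$. We repeat indefinitely the cycle of length $\ell=2T$ given by
$$\theta=\frac1N,\qquad s_t=\log4\quad(t<T),\qquad s_t=-b\quad(T\le t<2T).$$
The parameter $b\in[0,\log4]$ will be chosen at the end. For a population of size $M\in\{N,N+1\}$, let $k_t$ be the number of individuals of type $1$ in generation $t\le T$ of the cycle.

*Survival.* If $k_t=Mx$ and $t<T$, then
$$\mathbb E(2^{-k_{t+1}}\mid k_t)=\Big(\frac{1+x}{1+3x}\Big)^M\le2^{-k_t}.$$
Indeed, $\log\frac{1+3x}{1+x}$ is concave and agrees with $x\log2$ at $0$ and $1$. So the function $h_M(k)=\mathbb P(k_T>0\mid k_0=k)$ satisfies
$$h_M(0)=0,\qquad h_M(k)\ge1-2^{-k}.\tag{8}$$
The same lower bound holds when the chain is started at an intermediate time. The function $h_M$ is nondecreasing, because binomial laws increase stochastically with their success probability.

*Absorption.* Let $V(k)=(M-k)/k$ for $k\ge1$, and $V(0)=0$. If $k\sim\mathrm{Bin}(M,y)$ with $y>0$, then
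$$\mathbb EV(k)\le2\,\mathbb E\frac{M-k}{k+1}\le2\,\frac{1-y}y.$$
Selection multiplies the odds of type $1$ by $4$, so $\mathbb E(V(k_{t+1})\mid k_t)\le V(k_t)/2$. Hence
$$\mathbb P(0<k_T<M)\le M^22^{-T}=O(N^{-2}).$$
A population with a single type is unaffected by the second half of the cycle. Uniformly in $b$, we thus have
$$p_M=\mathbb E\,h_M(k_0)+O(N^{-2}),\qquad k_0\sim\mathrm{Bin}(M,1/N).\tag{9}$$

*Comparison of the two sizes.* The probability of a transition from $k$ to $j$ is
$$\frac{(4k)^j}{j!}\Big(1-\frac kM\Big)^{M-j}\Big(1+\frac{3k}M\Big)^{-M}\prod_{i<j}\Big(1-\frac iM\Big).$$
For $1\le k<N^{1/4}$ and $0\le j<N^{1/4}$, its logarithmic derivative with respect to $M\in[N,N+1]$ is $O((j+k)^2/N^2)=O(N^{-3/2})$.

Merge all states $k\ge N^{1/4}$ into one absorbing state. The two resulting chains can be coupled to agree for $T$ steps, except with probability $O(TN^{-3/2})$. From any of the merged states, each original chain survives until time $T$ with probability at least $1-2^{-N^{1/4}}$. Therefore
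$$\max_{k\le N}|h_{N+1}(k)-h_N(k)|=o(1/N).$$

Let $k\sim\mathrm{Bin}(N,1/N)$, so that $\mathbb P(k=0)\ge1/4$. The extra individual has type $1$ with probability $1/N$. By (8), (9) and monotonicity, for large $N$ and all $b$,
$$p_{N+1}-p_N=\frac1N\,\mathbb E\big(h_{N+1}(k+1)-h_{N+1}(k)\big)+o(1/N)\ge\frac1{8N}+o(1/N)\ge\frac1{10N}.$$

*Choice of $b$.* By (8) and (9), $p_N\in[1/4,3/4]$ for large $N$ and all $b$. On the other hand, $p_\infty=1/N$ when $b=\log4$, and $p_\infty>3/4$ when $b=0$. Both quantities are continuous in $b$, so we may choose $b$ such that $p_N=p_\infty$.

Lemma 3.1 now gives $\mathbb P_n^{(N,1)}=\mathbb Q_n$ at all multiples of $\ell$. For the size $N+1$, compare the average of the $n/\ell$ values on complete cycles with $(p_{N+1}+p_\infty)/2$. By Hoeffding's inequality this test errs with probability at most $\exp(-n/(200\ell N^2))$ under either law. This proves (5). $\square$

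### 3.3. Prescribed entropies

The *entropy of a cycle at size $N$* is the relative entropy of the Bernoulli law with parameter $p_N$ with respect to the one with parameter $p_\infty$. By Lemma 3.1, $\mathrm{Ent}(\mathbb P_n^{(N,1)}|\mathbb Q_n)$ is the sum of these entropies, the last cycle being truncated.

The effect of a weak selection is proportional to the diversity of the population, and each sampling multiplies the mean diversity by $1-1/N$. Successive selections therefore generate arbitrary polynomials in $1-1/N$.

**Lemma 3.2.** *Let $a>1$ and $\delta>0$, and let $(f_N)_{N\ge1}$ be a nonnegative sequence with finite support. There is a finite nonempty string of cycles satisfying $(\mathcal G)_a$, whose total entropy $H_N$ satisfies*
$$\sup_{N\ge1}|N^2H_N-f_N|\le\delta.$$
*Moreover, every truncation of one of these cycles has entropy at most $\delta/N^2$, and all the Bernoulli parameters involved lie in $[1/4,3/4]$.*

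**Proof.** Put $z_N=1-1/N$. There is a continuous function on $[0,1]$ that takes the value $\sqrt{f_N}$ at each $z_N$. By the Weierstrass theorem, some polynomial $P(z)=\sum_{t<\ell}c_tz^t$ satisfies $|P(z_N)^2-f_N|\le\delta/2$ for all $N$.

Set $c_\ell=0$, and consider the cycle with $\theta=1/2$ and $s_t=\epsilon(c_t-c_{t+1})$. The remainders below may depend on $P$, but they are uniform in $N$ as $\epsilon\to0$.

Since $\sigma_{\epsilon c_{t+1}}(Y_{t+1})=\sigma_{\epsilon c_t}(Z_t)$, a telescoping sum gives
$$p_N-p_\infty=\sum_{t<\ell}\mathbb E\big(\sigma_{\epsilon c_t}(Z_t)-\sigma_{\epsilon c_t}(Y_t)\big).\tag{10}$$
Given $Y_t$, the variable $Z_t$ has mean $Y_t$ and variance $Y_t(1-Y_t)/N$. In particular,
$$\mathbb E\big(Z_t(1-Z_t)\big)=z_N\,\mathbb E\big(Y_t(1-Y_t)\big).$$
Together with $Y_{t+1}=Z_t+O(\epsilon)$, this yields $\mathbb E(Y_t(1-Y_t))=z_N^t/4+O(\epsilon)$.

We also have $\sigma_s''(x)=-2s+O(s^2)$ uniformly on $[0,1]$. Taylor's formula in (10) therefore gives
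$$N(p_N-p_\infty)=-\frac\epsilon4P(z_N)+O(\epsilon^2).$$
Both parameters are $1/2+O(\epsilon)$, so the entropy of the cycle is
$$(2+O(\epsilon))(p_N-p_\infty)^2=\frac1{N^2}\Big(\frac{\epsilon^2}8P(z_N)^2+O(\epsilon^3)\Big).$$
The same computation shows that every truncation has entropy $O(\epsilon^2/N^2)$.

Repeating the cycle $\lfloor8/\epsilon^2\rfloor$ times gives $N^2H_N=P(z_N)^2+O(\epsilon)$. All the requirements hold once $\epsilon$ is small enough. $\square$

**Proof of Theorem 1.3.** Let $u_N=N^2e_N$. Choose $\kappa\in(0,1]$ with $\kappa\le u_N$ for all $N$, and put $\delta_j=\kappa2^{-j-1}$.

We append strings of cycles one at a time. Let $U_N^j$ be $N^2$ times the total entropy of the first $j$ strings, with $U_N^0=0$. For the $j$th string, apply Lemma 3.2 with $\delta=\delta_j$ and
$$f_N=\big(\min(u_N,j)-2\delta_j-U_N^{j-1}\big)^+\,1_{\{N\le j\}}.$$
Since $\delta_{j-1}=2\delta_j$, induction gives
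$$U_N^j\le u_N-\delta_j\quad\text{for all }N,\qquad U_N^j\ge\min(u_N,j)-3\delta_j\quad\text{for }N\le j.$$
Thus $U_N^j$ increases to $u_N$. When time $n$ belongs to the $j$th string,
$$U_N^{j-1}\le N^2\,\mathrm{Ent}\big(\mathbb P_n^{(N,1)}|\mathbb Q_n\big)\le U_N^j+\delta_j\le u_N.$$
This proves the assertion about entropies.

For Bernoulli laws with parameters $p,p'\in[1/4,3/4]$, the entropy and the squared Hellinger distance are both comparable to $(p-p')^2$. If $e_N=\infty$, the product of the Hellinger affinities of the cycles therefore tends to zero, and $\Delta_n(N)\to2$. $\square$

### 3.4. Prescribed growth rates

Consider a population of size $N\ge2$ without mutation, made of one mutant of fitness $e^s$ and $N-1$ residents of fitness $1$. Let $u_N(s)$ be the probability that the mutant type becomes fixed. This function is positive. It is real analytic, since it is obtained by solving a nonsingular finite linear system with analytic coefficients. Put
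$$\psi_N(s)=\log\frac{u_N(s)}{u_N(-s)},\qquad c_N(s)=2\psi_N(s)-\psi_N(2s).$$

The number $c_N(s)$ measures the drift along a staircase that rises twice by $s$ and then falls by $2s$. It would vanish if $\psi_N$ were linear. The next lemma shows that it identifies the population size.

**Lemma 3.3.** *For each $M\ge2$ there are arbitrarily small $s>0$ such that $c_2(s),\dots,c_M(s)$ are distinct.*

**Proof.** As $s\to+\infty$ we have $u_N(s)\to1$.

Now let $s\to-\infty$. From any state containing both types, each child is a mutant with probability $O(e^s)$. The mutant type is then fixed in one step with probability $O(e^{Ns})$, and both types persist with probability $O(e^s)$. So the fixation probability from any such state is $O(e^{Ns})$. Conditioning on the first step gives
$$u_N(s)=\Big(\frac{e^s}{N-1}\Big)^N\big(1+O(e^s)\big).$$

Consequently, as $s\to+\infty$,
$$\psi_N(s)=Ns+N\log(N-1)+o(1),\qquad c_N(s)\to N\log(N-1).$$
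These limits are distinct. For $N\ne N'$ the function $c_N-c_{N'}$ is therefore analytic on $\mathbb R$ and not identically zero, so its zeros are isolated. $\square$

We next specialize the rare mutation limit of [9] to our setting. Write $|x|$ for the number of ones in $x\in\{0,1\}^r$, and let $g(x)=\exp w_{|x|}$ with $w=(w_0,\dots,w_r)$.

**Lemma 3.4.** *For fixed $r$ and $2\le N\le\infty$, the function $(w,\varepsilon)\mapsto\Lambda_N$ extends continuously to $\mathbb R^{r+1}\times[0,1/2)$. At $\varepsilon=0$ its value is $\max_kw_k$ if $N=\infty$. For finite $N$ its value is $\sum_k\pi_N(k)w_k$, where $\pi_N$ is the probability measure*
$$\pi_N(k)\ \propto\ \binom rk\exp\sum_{j<k}\psi_N(w_{j+1}-w_j).\tag{11}$$

**Proof.** The number $\Lambda_\infty$ is the logarithm of the spectral radius of the matrix $g(x)K(x,y)$. This settles the case $N=\infty$.

For finite $N$ and $\varepsilon>0$, the transition matrix $P_\varepsilon$ of the population has positive entries. Its invariant law $\Pi_\varepsilon$ is unique and continuous in the parameters, and $\Lambda_N$ is the mean of $\log(N^{-1}\sum_ig(x^i))$ under this law.

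Take a sequence of parameters converging to $(w,0)$, and let $\Pi$ be a limit point of the invariant laws. Since $\Pi$ is invariant for $P_0$, it is supported by the constant configurations $(x,\dots,x)$.

For a function $f$ on $\{0,1\}^r$, let $\hat f$ be the expected value of $f$ at the type eventually fixed under $P_0$, viewed as a function of the initial configuration. Then $P_0\hat f=\hat f$. Write $P_\varepsilon=P_0+\varepsilon R+O(\varepsilon^2)$, locally uniformly in $w$. Invariance gives $\Pi_\varepsilon(R\hat f)=O(\varepsilon)$. As $R$ and $\hat f$ are continuous in $w$, we obtain $\Pi(R\hat f)=0$. At a constant configuration,
$$R\hat f(x,\dots,x)=N\sum_{y\sim x}u_N(w_{|y|}-w_{|x|})\big(f(y)-f(x)\big),$$
where the sum runs over the neighbours of $x$ in the hypercube.

The law of $|x|$ under $\Pi$ is thus invariant for the irreducible birth and death chain with rates
$$k\to k+1:\ (r-k)\,u_N(w_{k+1}-w_k),\qquad k+1\to k:\ (k+1)\,u_N(w_k-w_{k+1}).$$
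Detailed balance identifies this law with (11). The limit of $\Lambda_N$ is the same along every such sequence, which proves the lemma. $\square$

**Proof of Theorem 1.4.** Let $J=\{2,\dots,M,\infty\}$. Choose $\delta>0$ such that $2\delta$ is smaller than $\log a-\lambda_\infty$ and than all the numbers $\lambda_N$ and $\lambda_\infty-\lambda_N$, $2\le N\le M$. Fix $s\in(0,\delta/4)$ as in Lemma 3.3, and put
$$\rho_N=\frac{e^{c_N(s)/3}}{1+e^{c_N(s)/3}}\quad(2\le N\le M),\qquad\rho_\infty=1.$$
These are distinct points of $(0,1]$.

Let $B=\prod_{N\in J}[\lambda_N-\delta,\lambda_N+\delta]$. For $\theta\in B$, let $v_\theta$ be the piecewise affine function on $[0,1]$ that interpolates the values $v_\theta(\rho_N)=\theta_N$ and is constant to the left of the smallest node. The functions $v_\theta$ have a common Lipschitz constant, and $\max v_\theta=v_\theta(1)=\theta_\infty$. Define
$$w_k=v_\theta(k/r)+s\cdot(k\bmod3),\qquad0\le k\le r.$$
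The corresponding fitness function takes its values in $[1,a]$.

The increments of $w$ differ by $O(1/r)$ from the periodic sequence $s,s,-2s,\dots$. Since $\psi_N$ is smooth and odd,
$$\sum_{j<k}\psi_N(w_{j+1}-w_j)=\frac k3\,c_N(s)+O(1),$$
uniformly in $r$, $k\le r$, $\theta\in B$ and $2\le N\le M$. By (11), $\pi_N$ is bounded by a constant multiple of $\mathrm{Bin}(r,\rho_N)$. The mean of $|k/r-\rho_N|$ under $\pi_N$ is therefore $O(r^{-1/2})$. It follows that
$$\Big|\sum_k\pi_N(k)w_k-\theta_N\Big|\le2s+O(r^{-1/2}),\qquad\big|\max_kw_k-\theta_\infty\big|\le2s.$$

Choose first $r$ large and then $\varepsilon>0$ small. By Lemma 3.4 and the compactness of $B$, the vector $\Lambda(\theta)=(\Lambda_N)_{N\in J}$ is continuous in $\theta$ and satisfies
$$|\Lambda_N(\theta)-\theta_N|\le\delta\qquad\text{for all }N\in J,\ \theta\in B.$$
With $\lambda=(\lambda_N)_{N\in J}$, the map $\theta\mapsto\lambda+\theta-\Lambda(\theta)$ thus sends $B$ continuously into itself. By Brouwer's theorem it has a fixed point, and at that point $\Lambda(\theta)=\lambda$. $\square$
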